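# A square-root iteration-complexity lower bound for every small conic formulation, via nested Klee-Minty cubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Redundant Klee-Minty cubes slow down interior-point methods because they describe a simple polytope badly. We show that a better description, or a better barrier, need not help. For arbitrarily large $d$ we construct a cone $K\subset\mathbb R^d$ defined by at most $2d$ linear inequalities, with the following property. Write $K$ in any way as the projection of a cone that carries a logarithmically homogeneous self-concordant barrier with polynomially bounded parameter. Then there are linear functions $c$ and $h$ for which following the central path of $\min\{c(x): x\in K,\ h(x)=1\}$ takes $\Omega(\sqrt d/\log^4 d)$ steps, while the barrier parameter drops only by a factor of 8. The formulation may depend on all the inequalities, but not on $c$ or $h$. The steps may be arcs of any fixed degree that stay within a constant factor of the path. A variant covers parameters up to $2^{d^\delta}$ with the bound $\Omega(d^{1/2-4\delta})$. It also follows that the $\tilde{\mathcal O}(\sqrt{\mathrm{rank}})$ bound for following the central path of the Lee-Sidford barrier is tight up to logarithmic factors.

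## 1 Introduction

A path-following interior-point method (IPM) with a $\nu$-self-concordant barrier reduces the barrier parameter from $\mu_1$ to $\mu_0$ in $\mathcal O(\sqrt\nu\log(\mu_1/\mu_0))$ iterations [14]. For linear optimization (LO) with the logarithmic barrier, $\nu$ is the number of inequalities. The universal barrier [14] and the Lewis weight barrier of Lee and Sidford [9] bring $\nu$ down to the dimension, up to constant and logarithmic factors, respectively.

Lower bounds for the logarithmic barrier have a long history. Sonnevend, Stoer and Zhao [16] and Todd and Ye [17] obtained the exponent $1/3$. Redundant Klee-Minty (KM) cubes [4, 12] have central paths with almost $\sqrt\nu$ sharp turns. Mut and Terlaky [11] used them to prove that the Mizuno-Todd-Ye (MTY) predictor-corrector algorithm [10] can need $\nu^{1/2-\epsilon}$ iterations. These examples have only logarithmic dimension, however. Their difficulty disappears if the redundant inequalities are deleted or the barrier is changed, and they are cited in [9] as a reason for changing it.

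Two other kinds of lower bound apply to general barriers. Allamigeon, Gaubert and Vandame [2] and Zong, Lee and Yue [19], extending [1], rule out strong polynomiality. They use exponentially long ranges of $\log\mu$, so they do not bound the cost of reducing $\mu$ by a constant factor. Nesterov and Todd [15] bound from below the number of primal-dual steps that are short in the local norm, which says nothing about adaptive steps.

This leaves a natural way to try to beat the square root. One could rewrite the constraints first, by adding or deleting inequalities, introducing variables, or passing to a semidefinite formulation, and then choose the best barrier for the result. We show that this fails if the formulation is not too large and is chosen without knowing the objective and one normalizing equation. The bound is $\sqrt d$ up to logarithmic factors, where $d$ is the dimension (Theorem 6.1). The logarithmic barrier of our own description attains $\mathcal O(\sqrt d)$.

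The bound survives bounded perturbations of the barrier, and these may depend on the equation. This is how we reach the Lee-Sidford barrier (Corollary 6.3). We make no claim about barriers that depend on the equation in an arbitrary way, or about methods that do not trace the central path, such as the one in [8].

The argument runs as follows. As in [4, 12], a heavily weighted part of the barrier presses the central path against a lightly weighted KM cube. We cannot choose the weights, so we must find such a pair. Our cone has $D$ nested levels with $n$ cubes each, and any weight placed on the cubes of one level is inherited by the scale variable of the next. The weights cannot double $D$ times if $\nu\le2^D$. Hence at some level a typical cube is lighter than its own scale variable by a factor of almost $n$. We choose the objective and the equation so that they drive this cube.

We now fix the terminology. Let $K\subset\mathbb R^d$ be a proper cone. A *formulation* of $K$ with parameter $\nu$ is a triple $(C,\pi,F)$ such that:

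- $C$ is a proper cone of any dimension;
- $\pi$ is a linear map with $\pi(C)=K$ and $\pi(z)\neq0$ for all $z\in C\setminus\{0\}$;
- $F$ is a self-concordant barrier for $C$ with $F(\lambda z)=F(z)-\nu\log\lambda$.

This covers redundant descriptions, linear and semidefinite lifts [6], and the universal barrier of $K$ [7]. For a linear function $\ell$ on $\mathbb R^d$ we abbreviate $\ell(\pi z)$ to $\ell(z)$. We call $\ell$ *positive* if $\ell>0$ on $K\setminus\{0\}$. We write $\ell\preceq\ell'$ if $\ell\le\ell'$ on $K$, and $z\preceq z'$ if $z'-z\in C$.

For positive $h$, the LO problem $\min\{c(x):x\in K,\ h(x)=1\}$ becomes

$$\min\{c(z): z\in\mathcal P\},\qquad \mathcal P=\{z\in C: h(z)=1\}.\tag{1}$$

Its central path consists of the minimizers $z_\mu$ of $c/\mu+F$ over $\mathcal P$.

## 2 IPMs and neighborhoods of the central path

For $B\ge0$ and $R\ge1$, let $\mathcal W_{B,R}(\mu)$ be the set of $z\in\mathcal P$ for which some $z'\in\mathcal P$ satisfies

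$$\frac{c(z')}\mu+F(z')\le\frac{c(z_\mu)}\mu+F(z_\mu)+B,\qquad \frac{z'}R\preceq z\preceq Rz'.\tag{2}$$

Thus $B$ limits the excess in the penalty function. For polyhedral $C$, the number $R$ limits the ratios of the slacks.

A *trajectory* is a continuous map $t\mapsto(z(t),\mu(t))$ with $z(t)\in\mathcal W_{B,R}(\mu(t))$. A *step of degree $g$* is an arc $t\mapsto P(t)/h(P(t))$, where $P$ is a vector polynomial of degree at most $g$ and $h(P(t))>0$. A Newton step of any length has degree 1.

For positive $\theta$, put

$$\Lambda(\theta)=\max_{z\in\operatorname{int}C}\{-\theta(z)-F(z)\},$$

and let $z[\theta]$ be the maximizer. The next proposition collects standard facts.

**Proposition 2.1.** *Let $\theta$ be positive, let $\ell\succeq0$ and let $\lambda>0$.*

1. *We have $\theta(z[\theta])=\nu$, $z[\lambda\theta]=z[\theta]/\lambda$ and $\Lambda(\lambda\theta)=\Lambda(\theta)-\nu\log\lambda$.*
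2. *The function $\Lambda$ is convex, and its derivative at $\theta$ in any direction $\ell'$ is $-\ell'(z[\theta])$. In particular,*
$$0\le\ell(z[\theta+\ell])\le\Lambda(\theta)-\Lambda(\theta+\ell).$$
3. *For every $v\in C\setminus\{0\}$ we have $z[\theta]\succeq v/\theta(v)$.*
4. *If $\theta(z')+F(z')\le-\Lambda(\theta)+B$, then*
$$z'\preceq2(B+1)z[\theta],\qquad \ell(z')\ge\Lambda(\theta)-\Lambda(\theta+\ell)-B.$$

*Proof.* Parts 1 and 2 follow from homogeneity and conjugacy. Let $z=z[\theta]$, so that $-\nabla F(z)=\theta\circ\pi$, and let $\|\cdot\|_z$ be the Hessian norm. We use three results from [13, Chapter 4] and [14, Chapter 2]:

- the closed unit ball of $\|\cdot\|_z$ around $z$ lies in $C$;
- $\|v\|_z\le-\langle\nabla F(z),v\rangle$ for $v\in C$;
- $F(z')\ge F(z)+\langle\nabla F(z),z'-z\rangle+t-\log(1+t)$, where $t=\|z'-z\|_z$.

The first two give part 3. In part 4, the third gives $t-\log(1+t)\le B$, so $t\le2B+1$. The first then gives $tz-(z'-z)\in C$, that is, $z'\preceq(1+t)z$. Finally,
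$$\Lambda(\theta+\ell)\ge-\theta(z')-\ell(z')-F(z')\ge\Lambda(\theta)-B-\ell(z').\qquad\square$$

## 3 Nested KM cube construction

Let $Q_q$ be the cone of all $(r,y)\in\mathbb R\times\mathbb R^q$ with

$$0\le y_1\le r,\qquad \tfrac12y_{l-1}\le y_l\le r-\tfrac12y_{l-1}\quad(l=2,\dots,q).\tag{3}$$

Its section $r=1$ is the KM cube with coefficient $1/2$. On $Q_q$ we have $0\le y_l\le r$ for every $l$.

This cube has a shadow that approximates a parabola. The idea goes back to Goldfarb's cubes [5], and related folding constructions appear in [3, 18]. We need a quantitative form. For $\alpha\in[0,1]$ define the linear functions

$$t_1=y_1,\qquad t_l=y_l-\tfrac12y_{l-1}+\tfrac14t_{l-1},\qquad \tau^{(l)}_\alpha=t_l-2\alpha y_l+\alpha^2r,$$

and put $\tau_\alpha=\tau_\alpha^{(q)}$. Let $T(\alpha)=\min\{2\alpha,2-2\alpha\}$ be the tent map and $T^l$ its $l$-th iterate. Let $y(\alpha)$ be the point with $y_{q-l}=T^l(\alpha)$ for $0\le l<q$. Then $(1,y(\alpha))\in Q_q$.

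**Lemma 3.1.** *Let $(r,y)\in Q_q$ with $r>0$, and let $\alpha,\alpha',\xi\in[0,1]$.*

1. *For $0\le l<q$ we have $4^{-l}\big(y_{q-l}-rT^l(\alpha)\big)^2/r\le\tau_\alpha\le r$.*
2. *We have $\tau_\alpha(1,y(\alpha))\le4^{-q}$.*
3. *We have $(1-\xi)\tau_\alpha+\xi\tau_{\alpha'}=\tau_{(1-\xi)\alpha+\xi\alpha'}+\xi(1-\xi)(\alpha-\alpha')^2r$.*
4. *We have $\tau_{\alpha'}\le2\tau_\alpha+2(\alpha-\alpha')^2r$.*

*Proof.* Expanding the definitions gives

$$\tau^{(l)}_\alpha-\tfrac14\tau^{(l-1)}_{T(\alpha)}=
\begin{cases}(1-2\alpha)\,(y_l-\frac12y_{l-1}),&\alpha\le\frac12,\\[2pt]
(2\alpha-1)\,(r-y_l-\frac12y_{l-1}),&\alpha\ge\frac12.\end{cases}\tag{4}$$

The right-hand side is nonnegative by (3). Also $\tau^{(1)}_\alpha\ge(y_1-\alpha r)^2/r$, because $y_1\ge y_1^2/r$. Hence every $\tau_\alpha^{(l)}$ is nonnegative.

Taking $\alpha=y_l/r$ shows that $t_l\ge y_l^2/r$. Therefore $\tau^{(l)}_\alpha\ge(y_l-\alpha r)^2/r$ for every $\alpha$, and iterating (4) gives the lower bound in part 1. By induction $t_l\le y_l$, so $\tau_\alpha\le(1-2\alpha)y_q+\alpha^2r\le r$.

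At $(1,y(\alpha))$ the right-hand side of (4) vanishes at each stage of the iteration. So $\tau_\alpha=4^{1-q}(y_1-y_1^2)\le4^{-q}$ there.

Part 3 holds because $\tau_\alpha$ is quadratic in $\alpha$ with leading coefficient $r$. For part 4, write
$$\tau_{\alpha'}=\tau_\alpha-2(\alpha'-\alpha)(y_q-\alpha r)+(\alpha'-\alpha)^2r$$
and use $|y_q-\alpha r|\le\sqrt{r\tau_\alpha}$. $\square$

Given positive integers $n$ and $D$, set
$$b=1+\lceil\log_4(n+2)\rceil,\qquad q=(D+1)b.$$
We assume throughout that

$$n\ge2^9q^2.\tag{5}$$

The cone $K=\mathcal{KM}(n,D)$ is defined by

$$\begin{aligned}&u_1,\dots,u_n\ge0,\qquad u_1+\dots+u_n\le r_1\le r_2\le\dots\le r_{D+1},\\&(r_k,y^{kj})\in Q_q\qquad(k=1,\dots,D,\ \ j=1,\dots,n).\end{aligned}\tag{6}$$

It is a proper cone of dimension $d=n+D+1+Dnq$, and (6) consists of at most $2d$ inequalities. The function $r_{D+1}$ is positive. We write $\tau^{kj}_\alpha$ for $\tau_\alpha(r_k,y^{kj})$.

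Next we define compact families of linear functions, starting from the top level. Put $f_k=4^{kb+1}$ and $\Psi_{D+1}=\{0\}$. For $k\le D$ let

$$\Psi_k=\Big\{\tfrac14\Big(\psi+r_{k+1}+f_k\sum_{j=1}^n\tau^{kj}_{\alpha_j}\Big):\ \psi\in\Psi_{k+1},\ \alpha\in[0,1]^n\Big\}.\tag{7}$$

By induction, $\psi+r_k$ is positive for each $\psi\in\Psi_k$.

**Lemma 3.2.** *For each $\psi\in\Psi_1$ and each $i\le n$, there is a point $v\in K$ with $u_i=r_1=1$ and $\psi(v)\le1$.*

*Proof.* The function $\psi$ is built in (7) from one number $\alpha$ for each cube. Place each cube at the corresponding point $y(\alpha)$. Set all $r_k=1$, and let $u$ be the $i$-th unit vector. By Lemma 3.1, at this point
$$f_k\sum_j\tau^{kj}_{\alpha_j}\le4^{Db+1}\cdot4^{b-1}\cdot4^{-q}=1.$$
So each application of (7) turns a value at most 1 into a value at most $3/4$. $\square$

## 4 A lightly weighted KM cube

Fix a formulation $(C,\pi,F)$ of $\mathcal{KM}(n,D)$ with $\nu\le2^D$. We measure the weight that it gives to $r_k$ by

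$$\gamma_k=\min_{\psi\in\Psi_k}\big\{\Lambda(\psi+r_k)-\Lambda(\psi+4^{kb}r_k)\big\}.\tag{8}$$

**Proposition 4.1.** *There is a level $k\le D$ with $\gamma_k\ge n$ and $\gamma_{k+1}\le2\gamma_k$.*

*Proof.* Let $\psi\in\Psi_1$, $a\ge1$ and $\theta=\psi+ar_1$. Lift the point of Lemma 3.2 to a point $v\in C$. Then $\theta(v)\le2a$, so Proposition 2.1(3) gives $u_i(z[\theta])\ge1/(2a)$. This holds for every $i$, and hence $r_1(z[\theta])\ge n/(2a)$. Integrating over $a\in[1,4^b]$ gives
$$\gamma_1\ge\tfrac12nb\log4\ge n.$$

At the top level, homogeneity and (5) give $\gamma_{D+1}=\nu q\log4\le2^Dn$. So $\gamma_{k+1}>2\gamma_k$ cannot hold for all $k\le D$. Take the smallest $k$ for which it fails. $\square$

Fix this $k$, and fix a function $\psi\in\Psi_{k+1}$ that attains $\gamma_{k+1}$. Write
$$\gamma=\gamma_k,\qquad m=kb\le q,\qquad f=f_k=4^{m+1},\qquad r=r_k,\qquad\tau^j_\alpha=\tau^{kj}_\alpha.$$
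For $\alpha\in[0,1]^n$, $0<a\le f$ and $1\le i\le m$, define

$$\theta(\alpha,a)=\psi+r_{k+1}+f\sum_j\tau^j_{\alpha_j}+ar,\qquad
\Gamma_i(\alpha)=\Lambda(\theta(\alpha,4^i))-\Lambda(\theta(\alpha,4^{i+1})).$$

The weight of the $j$-th cube is
$$\omega_j(\alpha,a)=f\,\tau^j_{\alpha_j}\big(z[\theta(\alpha,a)]\big).$$

**Lemma 4.2.** *For all $\alpha\in[0,1]^n$ and $0<a\le f$,*

$$\sum_{j=1}^n\omega_j(\alpha,a)+a\,r\big(z[\theta(\alpha,a)]\big)\le2\gamma,\qquad\sum_{i=1}^m\Gamma_i(\alpha)\ge\gamma.\tag{9}$$

*Proof.* Let $\ell=f\sum_j\tau^j_{\alpha_j}+ar$. By Lemma 3.1(1) and (6),
$$\ell\preceq(n+1)f\,r_{k+1}\preceq(4^{(k+1)b}-1)\,r_{k+1}.$$
Proposition 2.1(2) now gives
$$\ell\big(z[\theta(\alpha,a)]\big)\le\Lambda(\psi+r_{k+1})-\Lambda(\psi+r_{k+1}+\ell)\le\gamma_{k+1}\le2\gamma.$$

For the second inequality, note that $\theta(\alpha,a)=4(\psi'+\frac a4r)$ for a function $\psi'\in\Psi_k$ that does not depend on $a$. By homogeneity the sum telescopes to $\Lambda(\psi'+r)-\Lambda(\psi'+4^mr)$, which is at least $\gamma$. $\square$

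The light cubes may change with $\alpha$ and $a$. The next proposition finds one that stays light, on average, along a whole line segment of linear functions.

**Proposition 4.3.** *There are positive functions $\theta_0,\theta_1$, an index $j$, a dyadic interval $[\alpha^0,\alpha^0+\Delta]\subset[0,1]$ with $\Delta\ge2^{-m-1}$, and a continuous function $\varepsilon:[0,1]\to[0,\infty)$ with the following properties. Here $\theta_\xi=(1-\xi)\theta_0+\xi\theta_1$.*

1. *The functions $\theta_0$ and $\theta_1$ are linearly independent, and $\theta_1/2\preceq\theta_0\preceq2\theta_1$.*
2. *We have $\int_0^1\varepsilon(\xi)\,d\xi\le2^{11}q/n$.*
3. *If $\xi\in[0,1]$, $0\le B\le n/(8q)$ and $\theta_\xi(z')+F(z')\le-\Lambda(\theta_\xi)+B$, then*
$$\frac{\tau^j_{\alpha^0+\xi\Delta}(z')}{r(z')}\le(B+1)\Delta^2\varepsilon(\xi).$$

*Proof.* *Choice of the segment.* Let $\alpha$ be uniform on $[0,1]^n$. By (9) there is an $i$ with $\mathbb E\,\Gamma_i(\alpha)\ge\gamma/m$. Put $\Delta=2^{i-m-2}$, so that $f\Delta^2=4^{i-1}$.

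Independently of $\alpha$ and of each other, choose $j$ uniformly from $\{1,\dots,n\}$ and $a_0$ uniformly from $[\frac124^i,\frac344^i]$. Write $\alpha_j=\alpha^0+\xi\Delta$, where $\alpha^0$ is a multiple of $\Delta$ and $0\le\xi<1$. Set

$$a(\xi)=a_0+\xi(1-\xi)f\Delta^2,\qquad
\omega=\omega_j(\alpha,4^i)+\omega_j(\alpha,4^{i+1})+\omega_j(\alpha,a(\xi)).$$

By (9), each of the first two terms of $\omega$ has expectation at most $2\gamma/n$. Given $(\alpha,j)$, the density of $a(\xi)$ is at most twice the uniform density on $[\frac124^i,4^i]$. So the third term has expectation at most $4\gamma/n$. It follows that

$$\mathbb E\Big[\Gamma_i(\alpha)-\frac n{16m}\,\omega\Big]\ge\frac\gamma{2m}.$$

We can therefore fix $j$, $a_0$, $\alpha^0$ and the coordinates of $\alpha$ other than $\alpha_j$ so that this inequality holds for the average over $\xi$ alone. Denote the resulting vector by $\alpha(\xi)$. Let $\bar\Gamma$ and $\bar\omega$ be the averages of $\Gamma_i$ and $\omega$ over $\xi\in[0,1]$. Then

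$$\bar\Gamma\ge\frac\gamma{2m}\ge\frac n{2q},\qquad\bar\omega\le\frac{16m}n\,\bar\Gamma.\tag{10}$$

Define $\theta_\xi=\theta(\alpha(\xi),a(\xi))$. By Lemma 3.1(3), this is affine in $\xi$.

Since $2f\Delta^2\le a_0$, Lemma 3.1(4) gives $\theta_0\preceq2\theta_1$ and $\theta_1\preceq2\theta_0$. The two functions are distinct. They take the same positive value at the point whose only nonzero coordinate is $r_{D+1}=1$, so they are linearly independent. This proves part 1.

*The function $\Gamma_i$ is almost constant on the segment.* Fix $a\in\{4^i,4^{i+1}\}$, and evaluate all linear functions at $z[\theta(\alpha(\xi),a)]$. Proposition 2.1(2), Lemma 3.1(1) and (9) give

$$\Big|\frac{d}{d\xi}\Lambda(\theta(\alpha(\xi),a))\Big|
=2f\Delta\,|y^{kj}_q-\alpha_jr|
\le2\sqrt{\frac{f\Delta^2}a}\,\sqrt{\omega_j\cdot ar}
\le\sqrt{2\gamma\,\omega_j(\alpha(\xi),a)}.$$

Add the two bounds, integrate, and apply the Cauchy-Schwarz inequality. By (10) and (5), the total variation of $\Gamma_i(\alpha(\xi))$ is at most
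$$\sqrt{4\gamma\bar\omega}\le\bar\Gamma\sqrt{128m^2/n}\le\bar\Gamma/2.$$
Hence $\Gamma_i(\alpha(\xi))\ge\bar\Gamma/2$ for every $\xi$.

*The estimate for $z'$.* Apply Proposition 2.1(4) with $\ell=(4^{i+1}-a(\xi))r$. Since $a(\xi)\le4^i$ and $B\le\bar\Gamma/4$,
$$16f\Delta^2\,r(z')\ge\ell(z')\ge\Gamma_i(\alpha(\xi))-B\ge\bar\Gamma/4.$$
The same proposition gives
$$f\,\tau^j_{\alpha^0+\xi\Delta}(z')\le2(B+1)\,\omega_j(\alpha(\xi),a(\xi)).$$
So part 3 holds with $\varepsilon(\xi)=128\,\omega_j(\alpha(\xi),a(\xi))/\bar\Gamma$. Part 2 then follows from (10). $\square$

## 5 A worst-case lower bound for the oscillation of the central path

We now show that the central path, together with its whole neighborhood, passes many times from one side of a hyperplane to the other.

**Theorem 5.1.** *Assume (5), and let $(C,\pi,F)$ be a formulation of $\mathcal{KM}(n,D)$ with $\nu\le2^D$. Then there are positive functions $c$ and $h$ for which problem (1) has the following property. Let $B\ge0$ and $R\ge1$, and suppose that*

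$$M:=\left\lfloor\frac{2^{-14}}R\sqrt{\frac n{(B+1)q}}\right\rfloor\ge1.\tag{11}$$

*Then there are a linear function $\varphi$ and numbers $\frac1{2\nu}\le\mu^{(0)}<\dots<\mu^{(M)}\le\frac4\nu$ such that $(-1)^i\varphi>0$ on $\mathcal W_{B,R}(\mu^{(i)})$ for each $i$.*

*Proof.* Take $c=\theta_0$ and $h=\theta_1$ from Proposition 4.3. For $\xi\in[0,\frac12]$ let $\lambda=h(z[\theta_\xi])$. Since $\theta_\xi(z[\theta_\xi])=\nu$ and $h/2\preceq\theta_\xi\preceq2h$, we have $\nu/2\le\lambda\le2\nu$.

The point $z[\lambda\theta_\xi]=z[\theta_\xi]/\lambda$ lies in $\mathcal P$. On $\mathcal P$, the function $\lambda\theta_\xi$ differs from $\lambda(1-\xi)c$ by a constant. So this point is the central point with parameter

$$\mu(\xi)=\frac1{(1-\xi)\lambda}\in\Big[\frac1{2\nu},\frac4\nu\Big].$$

A central point determines $\lambda\theta_\xi$ through $\nabla F$, and therefore determines $\xi$, because $\theta_0$ and $\theta_1$ are independent. Thus $\mu(\xi)$ is continuous and injective, and hence strictly monotone.

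Let $z\in\mathcal W_{B,R}(\mu(\xi))$, and let $z'$ be as in (2). Then $z'$ minimizes $\lambda\theta_\xi+F$ over all of $C$ to within $B$. By homogeneity, $\lambda z'$ minimizes $\theta_\xi+F$ to within $B$. Condition (11) implies $B\le n/(8q)$. Proposition 4.3(3) and (2) therefore give

$$\frac{\tau^j_{\alpha^0+\xi\Delta}(z)}{r(z)}\le(B+1)R^2\Delta^2\varepsilon(\xi).\tag{12}$$

Let $W$ be the largest power of two that does not exceed $2^{-11}R^{-1}\sqrt{n/((B+1)q)}$. Then $W\ge4M$. Define the integer $l$ by $2^l=W/\Delta$. Since $W\le2^{b-12}$ and $1/\Delta\le2^{Db+1}$, we have $0\le l<q$. By Lemma 3.1(1) and (12),

$$\Big(\frac{y^{kj}_{q-l}(z)}{r(z)}-T^l(\alpha^0+\xi\Delta)\Big)^2\le(B+1)R^2W^2\varepsilon(\xi).\tag{13}$$

By Proposition 4.3(2), the integral of the right-hand side over $[0,1]$ is at most $2^{-11}$. Call $\xi$ *bad* if the right-hand side exceeds $1/64$. The bad set has measure less than $1/16$.

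Divide $[0,\frac12]$ into $W/2$ intervals of length $1/W$. On each of them, $\xi\mapsto T^l(\alpha^0+\xi\Delta)$ is an affine bijection onto $[0,1]$. Discard an interval if its first or last open quarter consists entirely of bad points. At most $W/4$ intervals are discarded, so at least $W/4\ge M$ remain.

By (13), each remaining interval contains a value of $\xi$ for which $y^{kj}_{q-l}/r\le3/8$ throughout $\mathcal W_{B,R}(\mu(\xi))$. It also contains one for which this ratio is at least $5/8$ throughout. Along these values of $\xi$, the function $2y^{kj}_{q-l}-r$ changes sign at least $M$ times. Since $\mu(\xi)$ is strictly monotone, this function or its negative serves as $\varphi$. $\square$

## 6 Iteration-complexity lower bounds for path-following algorithms

**Theorem 6.1.** *For each formulation of $\mathcal{KM}(n,D)$ specified below, and $n$ large enough, there are positive $c$ and $h$ with the following property. Any trajectory of (1) in $\mathcal W_{B,R}$ that reduces $\mu$ from $4/\nu$ to $1/(2\nu)$ by steps of degree $g$ takes at least the stated number of steps.*

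1. *If $D=\lceil\log_2^2n\rceil$ and $\nu\le2^D$, which covers every fixed polynomial bound on $\nu$ in terms of $d$, the number is*
$$\Omega\Big(\frac{\sqrt d}{gR\sqrt{B+1}\,\log^4d}\Big).$$
2. *If $0<\delta<1/8$ is fixed, $D=\lceil n^{2\delta}\rceil$ and $\nu\le2^{d^\delta}$, the number is*
$$\Omega\Big(\frac{d^{1/2-4\delta}}{gR\sqrt{B+1}}\Big).$$

*Proof.* In both cases (5) holds for large $n$. In the second case $d\le n^2$, so $\nu\le2^D$. Thus Theorem 5.1 applies. If $M=0$ in (11), the asserted bounds are $\mathcal O(1)$ and there is nothing to prove.

Otherwise, consider the first times at which $\mu(t)$ reaches $\mu^{(M)},\dots,\mu^{(0)}$. The signs of $\varphi(z(t))$ alternate at these times. Between two consecutive times, take the first zero of $\varphi(z(t))$. It lies on a step on which $\varphi$ does not vanish identically, and such a step contains at most $g$ zeros. So there are at least $M/g$ steps.

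Finally, $q=\Theta(D\log n)$ and $d=\Theta(nD^2\log n)$, so that
$$\sqrt{n/q}=\Theta\Big(\frac{\sqrt d}{D^{3/2}\log n}\Big).$$
Substituting the two values of $D$ gives the result. $\square$

The description (6), with its logarithmic barrier, needs only $\mathcal O(\sqrt d)$ steps for this reduction of $\mu$. So for fixed $g$, $R$ and $B$, no formulation with polynomial parameter improves the worst case over $c$ and $h$ by more than a factor $\mathcal O(\log^4d)$.

In the two corollaries, $D=\lceil\log_2^2n\rceil$. The cone $C=\{z:Az\ge0\}$ and the map $\pi$ form any polyhedral lift of $\mathcal{KM}(n,D)$, as in Section 1, in which $A$ has $N=d^{\mathcal O(1)}$ rows. We write $s=Az$ for the slacks and $e$ for the all-one vector. Products and quotients of vectors are taken componentwise.

For the logarithmic barrier, let $s(\mu)=Az_\mu$ and $\sigma=\mu\dot s/s$. Sonnevend's curvature [11, 16] is the integral of $\kappa(\mu)/\mu$, where $\kappa=\|\sigma-\sigma^2\|^{1/2}$.

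**Corollary 6.2.** *For every such lift there are $c$ and $h$ for which the MTY predictor-corrector algorithm, with neighborhood openings at most $1/2$, needs $\Omega(\sqrt d/\log^4d)$ iterations to reduce $\mu$ from $4/N$ to $1/(2N)$. Moreover,*
$$\int_{1/(2N)}^{4/N}\frac{\kappa(\mu)}\mu\,d\mu=\Omega\Big(\frac{\sqrt d}{\log^4d}\Big).$$

*Proof.* Here $\nu=N$. Let $x$ be the vector of multipliers. Along the predictor and corrector segments, $\mu=x^Ts/N$ is continuous and $\|xs/\mu-e\|\le1/2$ [10]. By Lemma 8.1 these segments form a trajectory in $\mathcal W_{0,4}$, so Theorem 6.1 applies.

For the integral, use Theorem 5.1 with $B=0$ and $R=2$. The central point at $\mu^{(i+1)}$ is not in $\mathcal W_{0,2}(\mu^{(i)})$, so some slack changes by more than a factor of 2 between the two parameters. Hence $\int\|\sigma\|_\infty\,d\mu/\mu\ge M\log2$. Since $|\sigma_i|(|\sigma_i|-1)\le\kappa^2$, we have $\|\sigma\|_\infty\le1+\kappa$. The integral is therefore at least $M\log2-\log8$. $\square$

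For $p>2$ let $\eta=1-2/p$. The Lewis weight barrier of a system with constraint matrix $G$ and slacks $s$ is

$$\phi_G(s)=\frac12\max_{w\ge0}\Big\{\log\det\big(G^T\operatorname{diag}(w^\eta/s^2)\,G\big)-\eta\sum_iw_i\Big\}.\tag{14}$$

Suppose that $G$ has $N$ nonzero rows and full column rank. Lee and Sidford [9, Theorem 3 and Section 5] prove that for suitable $p=\Theta(\log N)$ and $L=\mathcal O(\log^5N)$, the function $L\phi_G$ is a self-concordant barrier with parameter $L\cdot\operatorname{rank}G$.

Let the columns of $E$ be an orthonormal basis of $\ker(h\circ\pi)$. The Lee-Sidford barrier of the polytope $\mathcal P$ is then $L\phi_{AE}$. Note that it depends on $h$.

**Corollary 6.3.** *For every such lift there are $c$, $h$ and $\mu_0>0$ with the following property. Let $(z(t),\mu(t))$ be a continuous curve in $\mathcal P\times(0,\infty)$ along which $c/\mu+L\phi_{AE}$ exceeds its minimum over $\mathcal P$ by $\mathcal O(1)$. If the curve reduces $\mu$ from $8\mu_0$ to $\mu_0$ by steps of fixed degree, then it has $\Omega(\sqrt d/\log^7d)$ steps.*

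*Proof.* The function $F(z)=L\phi_A(Az)$ is a logarithmically homogeneous self-concordant barrier for $C$, with $\nu=L\cdot\operatorname{rank}A=d^{\mathcal O(1)}$. Take $c$ and $h$ from Theorem 6.1(1) for this barrier, and let $\mu_0=1/(2\nu)$.

By Lemma 8.2, the difference $L\phi_{AE}-F$ varies by at most $L\log(3N)$ on the relative interior of $\mathcal P$. So the curve is a trajectory in $\mathcal W_{B,1}$ with $B=\mathcal O(\log^6d)$, and Theorem 6.1 gives the bound. $\square$

For the description (6) itself, $AE$ has rank $d-1$. Hence the $\tilde{\mathcal O}(\sqrt{\mathrm{rank}})$ bound for following this path is tight up to logarithmic factors.

## 7 Conclusion and future work

The square root in the iteration-complexity of path-following is not caused by redundant inequalities or by the logarithmic barrier. For nested KM cubes it persists in every formulation with polynomial parameter that is chosen before the objective and the normalizing equation. It also persists for steps of any fixed degree, and for the Lee-Sidford barrier.

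Our proof uses both the bound on $\nu$ and the freedom to choose $h$. It gives nothing for neighborhoods that allow slack ratios of order $\sqrt d$, such as the one-sided wide neighborhood. We have not tried to optimize the logarithmic factors. It would be interesting to determine the exact trade-off between $\log\nu$ and the number of steps, and to find a cone from network optimization with the same property.

## 8 Appendix

**Lemma 8.1.** *Let $(x,s)$ be a strictly feasible primal-dual pair of an LO problem with $\|xs/\mu-e\|\le1/2$. Then $s(\mu)/4\le s\le4s(\mu)$.*

*Proof.* Put $w=xs/\mu$ and $\rho=s/s(\mu)$. The orthogonality of $x-x(\mu)$ and $s-s(\mu)$ gives
$$\sum_i\frac{(\rho_i-1)(\rho_i-w_i)}{\rho_i}=0.$$
A term is negative only if $\rho_i$ lies between 1 and $w_i$. In that case $\rho_i\ge1/2$, and the term is at least $-(w_i-1)^2/2$. The negative terms thus sum to at least $-1/8$, so every term is at most $1/8$.

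The $i$-th term equals $\rho_i+w_i/\rho_i-1-w_i$. Since $1/2\le w_i\le3/2$, it is at least $1/2$ whenever $\rho_i\notin[\frac14,4]$. $\square$

**Lemma 8.2.** *If $h$ is positive, then $\phi_{AE}(Az)-\phi_A(Az)$ varies by at most $\log(3N)$ on the relative interior of $\mathcal P$.*

*Proof.* Identify $h\circ\pi$ with a vector $h$. Fix $z$, and put $H(w)=A^T\operatorname{diag}(w^\eta/s^2)A$. Define

$$\Phi(w)=\log\det H(w)-\eta\sum_iw_i,\qquad
\Phi_h(w)=\log\det\big(E^TH(w)E\big)-\eta\sum_iw_i+2\log\|h\|.$$

When $H(w)$ is nonsingular, the Schur complement formula gives
$$\Phi_h(w)=\Phi(w)+\log\big(h^TH(w)^{-1}h\big).$$

Let $w$ maximize $\Phi$. Optimality under scaling of $w$ shows that $\sum_iw_i=\operatorname{rank}A\le N$. Thus $z^TH(w)z=\sum_iw_i^\eta\le2N$. Since $h^Tz=1$, we get $h^TH(w)^{-1}h\ge1/(2N)$. Therefore
$$\max\Phi_h\ge\max\Phi-\log(2N).$$

Conversely, by Farkas' lemma $h=A^T(\zeta/s)$ for some $\zeta\ge0$, and $\sum_i\zeta_i=h^Tz=1$. For any $w\ge0$ put $w'=w+e/N$. Then $\Phi_h(w)\le\Phi_h(w')+1$, and
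$$h^TH(w')^{-1}h\le\sum_i\zeta_i^2(w_i')^{-\eta}\le N.$$
Therefore $\max\Phi_h\le\max\Phi+1+\log N$.

Up to a constant, $\phi_{AE}-\phi_A$ equals $\frac12(\max\Phi_h-\max\Phi)$. So it varies by at most $\frac12\big(1+\log(2N^2)\big)\le\log(3N)$. $\square$

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2(1):140–178, 2018.

[2] X. Allamigeon, S. Gaubert, and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. In *Proceedings of STOC*, 2022. arXiv:2201.02186.

[3] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2):193–205, 2001.

[4] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, 113(1):1–14, 2008.

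[5] D. Goldfarb. Worst case complexity of the shadow vertex simplex algorithm. Technical report, Columbia University, 1983.

[6] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38(2):248–264, 2013.

[7] O. Güler. Barrier functions in interior point methods. *Mathematics of Operations Research*, 21(4):860–885, 1996.

[8] S. Jiang, R. Kyng, and G. Zöcklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.

[9] Y. T. Lee and A. Sidford. Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1910.08033, 2019.

[10] S. Mizuno, M. J. Todd, and Y. Ye. On adaptive-step primal-dual interior-point algorithms for linear programming. *Mathematics of Operations Research*, 18(4):964–981, 1993.

[11] M. Mut and T. Terlaky. A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee-Minty cubes. Preprint, Lehigh University, 2014.

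[12] E. Nematollahi and T. Terlaky. A simpler and tighter redundant Klee-Minty construction. *Optimization Letters*, 2(3):403–414, 2008.

[13] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[14] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[15] Y. Nesterov and M. J. Todd. On the Riemannian geometry defined by self-concordant barriers and interior-point methods. *Foundations of Computational Mathematics*, 2(4):333–361, 2002.

[16] G. Sonnevend, J. Stoer, and G. Zhao. On the complexity of following the central path of linear programs by linear extrapolation II. *Mathematical Programming*, 52:527–553, 1991.

[17] M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research*, 62(1):233–252, 1996.

[18] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

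[19] M. Zong, Y. T. Lee, and M.-C. Yue. Short-step methods are not strongly polynomial-time. arXiv:2201.02768, 2022.
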